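\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\YTS}{\hat{Y}_{TS}}
\newcommand{\YRB}{\hat{Y}_{RB}}
\newcommand{\YHT}{\hat{Y}_{\pi}}
\newcommand{\Ydif}{\hat{Y}_{\mathrm{dif}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}

\title{Model-assisted estimation with a refitted regression tree:\\
the worst-case order of the second-phase variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Growing a regression tree on a training subsample adds a
second-phase component to the variance of the model-assisted
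estimator of a total. Ria\~no (2026) showed that, for $H$ fixed cells
and sample size $n$, this component is of order $H/n$ relative to the
first-phase component, and asked whether a minimum node size
preserves that order when the cells are refitted. We show that it
does not. We assume simple random sampling at both phases, a fixed
training fraction, a bounded study variable, and unpruned CART with
minimum node size $k$, where $\log N\ll k\ll n$, $N$ is the
population size, and $H\asymp n/k$. With one covariate, the
worst-case second-phase variance has exact order $N^2/k$. This is $n$
times the conjectured order and $H$ times the order of the
Horvitz--Thompson variance. With any fixed number of covariates the
order is the same up to a factor $\log N$. With two covariates and
$k\geq\sqrt n$, the order $N^2/k$ is reached in populations where the
partition-averaged estimator is root-$n$ consistent, so that the
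ratio of the two components is at least of order $H$. Finally, for
one covariate without heavy ties, locally balanced errors and
$k\gg\sqrt n\log N$, the second phase is uniformly negligible exactly
when the bound on the total variation of the regression function is
$o(\sqrt H)$. The extremal populations are explicit and depend on $n$
and $k$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A model-assisted estimator adds a design-weighted sum of residuals to
a population sum of predictions \citep{breidt2017}. Regression trees
are attractive assisting models because their leaves can be read as
poststrata \citep{mcconville2019}. These poststrata, however, are
chosen from the data. The usual safeguard is a minimum node size:
each leaf must contain at least $k$ of the units used for fitting,
with $k$ growing faster than $\sqrt n$ in the available theory
\citep{toth2011,mcconville2019}. We ask how much this safeguard
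protects an estimate computed from one training subsample.

Let $s$ be a simple random sample of size $n$ from a population $U$
of size $N$, and let $\hat m_1$ be a tree fitted on a random
subsample $s_1\subset s$. \citet{riano2026} studies the estimator
\begin{equation}
\label{eq:ts}
\YTS=\sum_{i\in U}\hat m_1(\mathbf{x}_i)
+\frac Nn\sum_{i\in s}\{y_i-\hat m_1(\mathbf{x}_i)\}
\end{equation}
of $Y=\sum_{i\in U}y_i$ and writes its variance as $V_1+E_p(V_2)$.
The first term is the variance of the average of $\YTS$ over all
choices of $s_1$, and the second is the cost of using only one. For
$H$ fixed cells of comparable size and dispersion, her Corollary~3
shows that $E_p(V_2)/V_1$ is of order $H/n$. Since
$V_1\asymp N^2/n$ there, this means $E_p(V_2)\asymp N^2H/n^2$. Her
Section~7 formulates the conjecture that the order is unchanged for
refitted trees under a minimum-node-size condition, and leaves the
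true order as the paper's open problem.

Three lines of earlier work bear on the question. The first
establishes \emph{sufficient conditions}. \citet{mcconville2019}
prove design consistency of the tree estimator fitted on all of $s$.
Node size is only one of their hypotheses: the arXiv version also
assumes that conditioning on the fitted partition has little effect
on the inclusion probabilities. \citet{an2026} show that, under
conditions on the design, mean-square convergence of the learner is
enough if cross-fitting is used, and that an unrestricted learner can
be inconsistent without it. \citet{sanguiao2021} remove the
randomness of the split by averaging. None of these results gives the
order of $E_p(V_2)$ for a refitted tree.

The second concerns the \emph{instability of trees}.
\citet{buhlmann2002} show that averaging over subsamples smooths a
hard decision near its threshold. The tendency of CART to split near
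the edge of a node is classical \citep[Sec.~11.8]{breiman1984} and
has been used to prove lower bounds by \citet{cattaneo2022}.
\citet{xu2026} show that a minimum node size prevents spatial
adaptation. These are results on prediction. A bounded change in the
predictions that is independent of the sample moves \eqref{eq:ts} by
only $O_p(N/\sqrt n)$, which is smaller than the effect found below.

The third is the study of \emph{collapsed poststrata}. Merging a cell
with a neighbour when its sample count is too small can introduce
bias \citep{kim2007}. A minimum node size is a rule of this kind, and
this observation is the starting point of our construction.

We obtain three results, all for a bounded study variable, a fixed
training fraction and unpruned CART with $\log N\ll k\ll n$. First,
with one covariate the worst-case order of $E_p(V_2)$ is exactly
$N^2/k$, and with a fixed number of covariates it is the same up to a
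factor $\log N$. The estimator can thus be as variable, in order, as
an expansion estimator based on the $k$ units of a single leaf.
Second, with two covariates and $k\geq\sqrt n$, this can happen while
the partition average has mean squared error $O(N^2/n)$. The ratio
$E_p(V_2)/V_1$ is then at least of order $H$, where the conjecture
predicts $H/n$. Third, for one covariate without heavy ties, locally
balanced errors and $k\gg\sqrt n\log N$, we find a condition that
does control the second phase. It is negligible when the regression
function has total variation $o(\sqrt H)$, and this threshold is
sharp.

The lower bounds come from one mechanism. The node-size rule gives
each of many leaves a small bias. In our populations CART creates the
leaves one after another, so that its first few splits determine the
sign of all these biases. A new training subsample can reverse the
sign, and the accumulated bias then appears as second-phase variance.

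Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:pop}
constructs the populations. Section~\ref{sec:properties} states the
upper and lower bounds, Section~\ref{sec:varest} gives a consequence
for intervals, and Section~\ref{sec:discussion} discusses what
remains open. All proofs are in the Appendix.

\section{Setup}
\label{sec:setup}

\subsection{Designs and variance components}

The sample $s$ is drawn from $U$ by simple random sampling without
replacement (SRSWOR), and $s_1$, of size $n_1$, is drawn from $s$ in
the same way. The subscripts $p$ and $q$ refer to these two draws,
and $E$ and $V$ refer to their joint law. Population values are
fixed. Put
\[
\YRB=E_q(\YTS\mid s),\qquad V_1=V_p(\YRB),\qquad
V_2=V_q(\YTS\mid s).
\]
By the law of total variance, the mean $\hat Y^{(B)}$ of
\eqref{eq:ts} over $B$ independent draws of $s_1$ satisfies
\citep[Theorem~1]{riano2026}
\begin{equation}
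\label{eq:family}
V(\hat Y^{(B)})=V_1+E_p(V_2)/B .
\end{equation}
Since a conditional mean minimizes squared error,
\begin{equation}
\label{eq:proj}
E_p(V_2)=E(\YTS-\YRB)^2\leq E(\YTS-W)^2
\quad\text{for every function $W$ of $s$.}
\end{equation}

For $A\subset U$, let $N_A$, $n_A$ and $n_{1A}$ be the sizes of $A$,
$A\cap s$ and $A\cap s_1$. Let $\mu_A$ and $\bar y_{1A}$ be the means
of $y$ over $A$ and $A\cap s_1$. We also write
\[
\YHT=\frac Nn\sum_{i\in s}y_i,\qquad
a_i=1-\frac Nn\ind(i\in s),\qquad
D_A=\sum_{i\in A}a_i=N_A-\frac Nn\,n_A .
\]

\subsection{Tree algorithms}

A \emph{split} divides a node $A\subset U$ into a left child $A'$, on
which one covariate is at most some threshold, and a right child
$A''=A\setminus A'$. It is \emph{admissible} if each child contains
at least $k$ training units. A \emph{$k$-tree} is any rule that
starts from $U$, applies admissible splits, and predicts
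$\bar y_{1A}$ on each leaf $A$. For such a rule \eqref{eq:ts} becomes
\begin{equation}
\label{eq:cells}
\YTS=\YHT+\sum_{\text{leaves }A}D_A\,\bar y_{1A}.
\end{equation}
A $k$-tree is \emph{fully grown} if no leaf has an admissible split.
By \emph{CART} we mean the fully grown $k$-tree that always takes an
admissible split minimizing the training sum of squared residuals.
Equivalently, it maximizes
\begin{equation}
\label{eq:criterion}
\phi(A')+\phi(A''),\qquad \phi(A)=n_{1A}\,\bar y_{1A}^{\,2}.
\end{equation}
Ties may be broken by any rule.

\subsection{Asymptotic conditions}

We consider sequences of populations and designs with $n\to\infty$.
The following conditions are in force throughout.

\medskip
\noindent\textbf{(B1)} \emph{(Sampling fractions.)}
$n/N\to\kappa\in[0,1)$, and $n_1=\lceil f_1n\rceil$ with
$f_1\in(0,1)$ fixed.

\medskip
\noindent\textbf{(B2)} \emph{(Populations.)} $|y_i|\leq2$ for all
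$i$, and the number $d$ of real-valued covariates is fixed.

\medskip
\noindent\textbf{(B3)} \emph{(Node size.)} $k/\log N\to\infty$ and
$k/n\to0$.

\medskip
We put $H=n_1/k$, which bounds the number of leaves. Constants $c$
and $C$, and those implied by $O$ and $\asymp$, depend only on $f_1$,
$\kappa$ and $d$. Inequalities are asserted for all sufficiently
large $n$. Two limits appear in the results:
\[
\rho=\frac{f_1(1-\kappa)}{1-f_1\kappa}\in(0,1),
\qquad
b=\frac{f_1(1-\kappa)}{216\sqrt{2\pi(1-f_1\kappa)}}>0 .
\]

\section{The extremal populations}
\label{sec:pop}

\subsection{Construction}

Choose an amplitude $\gamma=\gamma_n$ such that
\begin{equation}
\label{eq:gamma}
0<\gamma\leq1,\qquad \gamma^2k/\log N\to\infty .
\end{equation}
The choice $\gamma=1$ is always allowed. Let
$M=\lceil N/(4H)\rceil$ and $u=Mn_1/N$, so that $k/4\leq u<k/4+1$.

The population is a union of \emph{groups}. Units in the same group
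share their covariates, and each group has its own value of the
covariate $x$. A group has a \emph{weight} $v$, meaning that it
contains $vM$ units, and an integer \emph{charge} $\chi$. Its study
values are
\[
y_i=\gamma\chi/v+e_i ,
\]
where the $e_i\in\{-1,0,1\}$ sum to zero over the group and at most
one of them is zero. Weight and charge are extended additively to
unions of groups. Such a union $A$ has mean
$\mu_A=\gamma\chi(A)/v(A)$ and expected training count $u\,v(A)$.

A group $G$ of weight $4$ has expected training count $k+O(1)$, so
chance decides whether it may form a leaf by itself. We call it
\emph{critical} and put
\[
\tau(G)=+1\ \text{ if }n_{1G}\geq k,\qquad
\tau(G)=-1\ \text{ otherwise.}
\]

In increasing order of $x$, the population consists of a \emph{head},
a \emph{chain}, some \emph{cores} and a \emph{tail}. The chain has
$2L$ blocks, where $L=\lfloor H/18\rfloor$. Each block consists of
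five groups, numbered $1$ to $5$, with weights
\[
(1,\,4,\,1,\,1,\,5).
\]
Along the head and the chain, the charges of consecutive groups
alternate between $+1$ and $-1$, and the first group of the chain has
charge $+1$. The critical group of block $j$ therefore has charge
$(-1)^j$. There are three versions of the head and the cores, each
with an associated random sign $\sigma$.

\medskip
\noindent\textbf{Population $U^{(0)}$.} There is no head and no core,
and $\sigma=1$.

\medskip
\noindent\textbf{Population $U^{(1)}$.} The head has three groups,
with weights $(4,2,2)$, and there is no core. We put
$\sigma=-\tau(G_0)$, where $G_0$ is the first group.

\medskip
\noindent\textbf{Population $U^{(2)}$.} The head has
$J=\lceil H^{1/4}\rceil$ stages. Each stage consists of eight groups,
numbered $1$ to $8$, with weights $(1,5,1,5,1,5,1,5)$. By
alternation, those of weight $5$ have charge $-1$. The cores
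$G_1,\dots,G_J$ are critical groups of charge $+2$. A second
covariate is defined by
\[
z=\begin{cases}
2j-1&\text{on $G_j$ and on groups $2$ and $4$ of stage $j$},\\
2j&\text{on groups $7$ and $8$ of stage $j$},\\
2J+1&\text{elsewhere.}
\end{cases}
\]
We put $\sigma=\prod_{j=1}^J\tau(G_j)$.

\medskip
The chain has $24LM\sim N/3$ units, and the head and cores have
$o(N)$. The remaining $N'$ units form the tail. They are divided as
evenly as possible into $\lfloor N'/(6M)\rfloor$ groups of charge
$0$, whose weights tend to $6$. All three populations satisfy (B2).

\subsection{The fitted tree}

In these populations the output of CART can be described completely.
Call block $j$ \emph{active} if $(-1)^j=\sigma$, and write $1'$ for
the first group of the following block.

\begin{lemma}
\label{lem:tree}
In each of the three populations, under \eqref{eq:gamma}, the
following hold on an event $\cE$ of probability at least $1-N^{-2}$.

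(a) The leaves of CART belong to a nonrandom family $\mathcal L$ of
$O(H)$ sets with weights in $[4,10]$. Only $O(H^{1/4})$ members of
$\mathcal L$ meet the head or the cores. Each tail group is a leaf.

(b) An active block contains the leaves $\{2\}$ and $\{3,4,5\}$ if
its critical group has $\tau=+1$, and the leaves $\{2,3,4\}$ and
$\{5\}$ otherwise.

(c) An inactive block gives the leaves $\{1,2,3\}$ and $\{4,5,1'\}$,
with $1'$ omitted for the last block. If the first block is active,
its group $1$ belongs to a leaf that meets the head.
\end{lemma}

On $\cE$, every leaf holds between $k$ and $3k$ training units, and
the population variance of $y$ within it lies between $1/2$ and $3$.
The fitted partition thus has between $H/3$ and $H$ cells of
comparable size and dispersion, as in Corollary~3 of
\citet{riano2026}.

\subsection{An expansion of the estimator}

In an active block, the critical group is isolated when it is
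over-represented in $s_1$ and merged when it is under-represented.
The resulting error has a mean of order $\gamma(N/n)\sqrt k$, with
sign opposite to the charge of the group. Since that charge equals
$\sigma$ in every active block, the $L$ errors add up.

\begin{proposition}
\label{prop:expansion}
In each of the three populations, under \eqref{eq:gamma}, CART gives
\begin{equation}
\label{eq:expansion}
\YTS=\YHT-\sigma b_n+R,
\end{equation}
where $b_n$ is nonrandom,
\[
b_n\sim\frac{b\gamma N}{\sqrt k},
\qquad\text{and}\qquad
E(R^2)\leq CN^2\Bigl(\frac{\gamma^2}{n}+\frac1{k^2}\Bigr)=o(b_n^2).
\]
\end{proposition}

How the variance of $\sigma b_n$ divides between the phases depends
on how well $s$ predicts the sign.

\begin{lemma}
\label{lem:sign}
Let $\bar\sigma=E_q(\sigma\mid s)$. In $U^{(1)}$, $E(\sigma)\to0$ and
$E(\bar\sigma^2)\to(2/\pi)\arcsin\rho$. In $U^{(2)}$,
$E(\bar\sigma^2)=o(1/H)$.
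\end{lemma}

The second statement uses the familiar sensitivity of parity to noise
\citep{benjamini1999}. The sample $s$ is informative about each
$\tau(G_j)$, but hardly at all about their product. The covariate $z$
is there to make CART compute that product.

\section{Design-based properties}
\label{sec:properties}

\subsection{What the node size guarantees}

\begin{theorem}
\label{thm:upper}
For every $k$-tree and every population satisfying (B2),
\[
E_p(V_2)\leq E(\YTS-Y)^2\leq
\begin{cases}
CN^2/k&\text{if }d=1,\\
CN^2(\log N)/k&\text{if }d\geq2.
\end{cases}
\]
\end{theorem}

The second bound is a routine consequence of uniform concentration
over boxes, a device used for trees by \citet{wager2015} among
others. For $d=1$ a maximal inequality removes the logarithm. These
bounds allow the splits to be chosen by an adversary. We show next
that the least-squares criterion attains the first of them, and does
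so through the second phase alone.

\subsection{The worst-case order}

\begin{theorem}
\label{thm:one}
For CART on the one-covariate population $U^{(1)}$, under
\eqref{eq:gamma},
\[
E_p(V_2)\sim\frac{2\arccos\rho}{\pi}\;b^2\gamma^2\,\frac{N^2}{k}.
\]
If $\gamma=1$, the share $E_p(V_2)/V(\YTS)$ tends to
$(2/\pi)\arccos\rho$, and $\sqrt k\,(\YTS-Y)/N$ converges in
distribution to the uniform law on $\{-b,b\}$.
\end{theorem}

Adding constant covariates changes nothing, so
Theorems~\ref{thm:upper} and~\ref{thm:one} give the following.

\begin{corollary}
\label{cor:order}
For CART, the supremum of $E_p(V_2)$ over populations satisfying (B2)
has exact order $N^2/k$ when $d=1$. When $d\geq2$ it lies between
$cN^2/k$ and $CN^2(\log N)/k$.
\end{corollary}

The conjectured order is $N^2H/n^2\asymp N^2/(nk)$. It is therefore
too small by a factor of order $n$ at every node size allowed by
(B3). No such node size makes $\YTS$ root-$n$ consistent over all
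bounded populations, and none guarantees a normal limit.

\subsection{The single partition and its average}

In $U^{(1)}$ with $\gamma=1$, both variance components have order
$N^2/k$. One might hope that the second phase is large only when the
first is large too. A second covariate rules this out.

\begin{theorem}
\label{thm:two}
For CART on the two-covariate population $U^{(2)}$, under
\eqref{eq:gamma},
\begin{equation}
\label{eq:two}
E_p(V_2)\sim b^2\gamma^2\,\frac{N^2}{k},
\qquad
E(\YRB-\YHT)^2\leq CN^2\Bigl(\frac{\gamma^2}{n}+\frac1{k^2}\Bigr).
\end{equation}

(a) If $\gamma=1$, then $E_p(V_2)/V(\YTS)\to1$. If also
$k\geq\sqrt n$, then $E(\YRB-Y)^2\leq CN^2/n$ and
$E_p(V_2)\geq cHV_1$.

(b) If $\gamma\to0$ and $k/\sqrt n\to\infty$, then
\[
E\Bigl\{\max_{i\in U}\hat m_1(\mathbf{x}_i)^2\Bigr\}\to0,
\qquad
E(\YRB-\YHT)^2=o\Bigl(\frac{N^2}{n}\Bigr),
\qquad
\frac{E_p(V_2)}{V_1}\sim\frac{b^2\gamma^2H}{f_1(1-\kappa)} .
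\]
\end{theorem}

The first two conclusions of (b) imply the stability condition (A4)
and the first-order equivalence condition (A4$'$) of
\citet{riano2026}, with limit rule zero. Her conditions (A1)--(A3)
hold as well. Because $\gamma$ may tend to zero arbitrarily slowly,
the ratio can diverge at a rate as close to $H$ as desired under all
five conditions.

Part (a) also gives the computational cost of averaging. By
\eqref{eq:family}, in $U^{(2)}$ with $\gamma=1$ and $k\geq\sqrt n$,
the variance of $\hat Y^{(B)}$ is $O(N^2/n)$ if and only if $B/H$ is
bounded away from zero. The number of refits must thus grow like the
number of leaves. Conversely, by Theorem~\ref{thm:upper},
$B\geq H\log N$ always gives $E_p(V_2)/B=O(N^2/n)$.

\subsection{A sharp condition for one covariate}

Since the node size does not control the second phase, a condition on
the population is needed. For $d=1$, an \emph{interval} is the set of
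units whose $x$ lies in a real interval. Let $\mathcal U(T)$ be the
class of populations satisfying (B2) in which $y_i=m(x_i)+e_i$ and:
\begin{enumerate}
\item[(i)] $|m|\leq2$, and $m$ has total variation at most $T$ along
the ordered values of $x$;
\item[(ii)] no value of $x$ is shared by more than $2N/H$ units;
\item[(iii)] the mean $\bar e_A$ of the errors satisfies
$|\bar e_A|\leq k^{-1/2}\log N$ on every interval $A$ with
$N_A\geq N/(2H)$.
\end{enumerate}
Condition (ii) excludes heavy ties, and (iii) is what we mean by
locally balanced errors. If the errors are generated as independent,
uniformly bounded and centred variables, then (iii) holds with
probability tending to one, by Hoeffding's inequality and a union
bound. Let $\Ydif=\YHT+\sum_{i\in U}a_im(x_i)$ be the difference
estimator based on $m$.

\begin{theorem}
\label{thm:tv}
(a) For every fully grown $k$-tree and every population in
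$\mathcal U(T)$,
\[
E_p(V_2)\leq E(\YTS-\Ydif)^2
\leq CN^2\Bigl\{\frac{T^2}{nH}+\frac{(\log N)^2}{k^2}\Bigr\}.
\]

(b) For CART, if $Hk^{-1/2}\log N\leq T\leq H$, then
\[
\sup_{\mathcal U(T)}E_p(V_2)\asymp\frac{N^2}{n}\cdot\frac{T^2}{H}.
\]
\end{theorem}

\begin{corollary}
\label{cor:threshold}
Let $k/(\sqrt n\log N)\to\infty$ and $T=T_n$. For CART,
$\sup_{\mathcal U(T)}E_p(V_2)=o(N^2/n)$ if and only if
$T=o(\sqrt H)$. In that case $E(\YTS-\Ydif)^2$ and $E(\YRB-\Ydif)^2$
are both $o(N^2/n)$, uniformly over $\mathcal U(T)$.
\end{corollary}

The last statement proves, for adaptively grown trees on this class,
the first-order equivalence that \citet{riano2026} takes as an
assumption. It covers every monotone $m$ with $|m|\leq2$.

\section{Variance estimation}
\label{sec:varest}

For refitted trees, \citet{riano2026} recommends the interval
$\YTS\pm z_{1-\alpha/2}(\hat V_1+\hat V_2^{\mathrm{rep}})^{1/2}$.
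Here $\hat V_1$ is $N^2(1/n-1/N)$ times the sample variance of the
residuals, with or without a within-leaf leave-one-out correction.
The term $\hat V_2^{\mathrm{rep}}$ is the sample variance of $\YTS$
over two or more independent redraws of $s_1$. It is unbiased for
$E_p(V_2)$ in all our populations. However, it registers the
accumulated error only when the sign changes between redraws.

\begin{proposition}
\label{prop:coverage}
For CART on $U^{(0)}$ with $\gamma=1$, the coverage of this interval
tends to zero, for every fixed $\alpha$ and any number of redraws.
\end{proposition}

The populations $U^{(0)}$ and $U^{(1)}$ have the same chain. The
three groups placed in front of it decide whether its error of order
$N/\sqrt k$ is a bias or a variance.

\section{Discussion}
\label{sec:discussion}

With fixed cells, the training subsample affects the estimator only
through the cell means, and $E_p(V_2)$ has order $N^2/(nk)$. With
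refitted cells it can also reverse the sign of a bias shared by a
fixed proportion of the leaves, and the order rises to $N^2/k$. The
order $H/n$ for the ratio of the components therefore cannot be
extended to refitted trees by a node-size condition alone, nor by
adding conditions (A4) and (A4$'$) on the partition average.

The lower bounds are worst-case statements. The populations are tuned
to $n$ and $k$, and we do not determine the order for data generated
from one fixed distribution, beyond the upper bounds above. The
constant $b$ is below $0.002$ and has not been optimized. The
examples therefore settle a question about orders and do not explain
the shares that \citet{riano2026} observes at $n=500$. They also use
trees grown until the node size stops them; pruning and stopping by
impurity decrease are not covered by the lower bounds.

Three questions remain. For $d\geq2$, the bounds in
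Corollary~\ref{cor:order} differ by a factor $\log N$. We do not know
whether the separation in Theorem~\ref{thm:two}(a) can occur with one
covariate. Finally, Ria\~no's other conjecture, on nodes of bounded
size, lies outside (B3) and is not addressed here.

\appendix
\section{Proofs}

\subsection{Preliminaries: four facts about the design}

Write $\|Z\|_r=(E|Z|^r)^{1/r}$ and $\lambda_A=n_1N_A/N$. Marginally,
$s_1$ is an SRSWOR sample from $U$. Given $s_1$, the set
$s\setminus s_1$ is an SRSWOR sample from $U\setminus s_1$.

\medskip
\noindent\textbf{(P1)} \emph{(One set.)} A continuous convex function
of a sample sum has no larger expectation without replacement than
with replacement \citep[Theorem~4]{hoeffding1963}. Hence Bernstein's
inequality applies. If $|g|\leq4$, $g$ vanishes outside $A$, and $Z$
is the centred sum of $g$ over $s$ or over $s_1$, then
\[
\Pr(|Z|\geq t)\leq2\exp\{-ct^2/(\lambda_A+t)\}.
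\]
Integrating gives $\|Z\|_4\leq C(\lambda_A+1)^{1/2}$.

\medskip
\noindent\textbf{(P2)} \emph{(All boxes.)} A box is the set of units
whose covariates lie in a product of intervals. Every node is a box,
and there are at most $N^{2d}$ nonempty boxes. By (P1) and a union
bound, there is an event $\cE$ with $\Pr(\cE^c)\leq N^{-2}$ on which
every box satisfies
\[
\max\Bigl\{|n_{1A}-\lambda_A|,\ \frac nN|D_A|,\
\Bigl|\sum_{i\in A\cap s_1}(y_i-\mu_A)\Bigr|\Bigr\}
\leq C\bigl(\sqrt{\lambda_A\log N}+\log N\bigr).
\]
By (B3), on $\cE$ and uniformly over boxes with
$\max(n_{1A},\lambda_A)\geq k/4$,
\begin{equation}
\label{eq:boxes}
\frac{n_{1A}}{\lambda_A}=1+o(1),\qquad
|D_A|\leq C\frac Nn\sqrt{n_{1A}\log N},\qquad
|\bar y_{1A}-\mu_A|\leq C\sqrt{\frac{\log N}{n_{1A}}}.
\end{equation}
In particular, a box with $n_{1A}\geq k$ has
$N_A\geq\{1-o(1)\}N/H$, and a box with $n_{1A}<k$ has
$N_A\leq\{1+o(1)\}N/H$. The estimators we compare are always $O(N)$
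in absolute value. Thus $\cE^c$ adds only $O(1)$ to their mean
squared differences, and this is absorbed in every stated bound.

\medskip
\noindent\textbf{(P3)} \emph{(Domination by independent sampling.)}
Label each unit according to whether it lies in $s_1$,
$s\setminus s_1$ or $U\setminus s$, and let $m_1,m_2,m_3$ be the
sizes of these sets. Let $E^*$ and $V^*$ refer to independent labels
with probabilities $m_r/N$. If $Z\geq0$ depends only on the labels in
a fixed set $U_0$ of at most $N/2$ units, then $E(Z)\leq CE^*(Z)$.

To prove this, note that the design is the independent law
conditioned on the totals $(m_1,m_2,m_3)$. The likelihood ratio of a
labelling of $U_0$ is therefore the probability that the other
$N_0\geq N/2$ units supply the missing totals, divided by the
probability of the totals $(m_1,m_2,m_3)$. Represent each multinomial
law as that of independent Poisson variables given their sum. By
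Stirling's formula, every Poisson($\lambda$) point probability is at
most $C\lambda^{-1/2}$, and for a positive integer $\lambda$ the
probability at $\lambda$ is at least $c\lambda^{-1/2}$. The ratio is
thus at most
\[
C\,\frac{N_0^{1/2}\prod_r(m_rN_0/N)^{-1/2}}
{N^{1/2}\prod_rm_r^{-1/2}}=C\,\frac{N}{N_0}\leq2C .
\]

\medskip
\noindent\textbf{(P4)} \emph{(Approximation by independent
sampling.)} For $t$ draws from an urn of $m$ balls of two colours,
the laws with and without replacement are within $4t/m$ in $L^1$
distance \citep[Theorem~4]{diaconis1980}. Consider an SRSWOR sample
from a set of size $m$ and a function, bounded by $1$ in absolute
value, of the inclusion indicators of $t$ given elements. Its
expectation then changes by at most $4t/m$ if the indicators are made
independent with the same means.

\subsection{Proof of Lemma~\ref{lem:tree}}

We work on the event $\cE$ of (P2). By \eqref{eq:boxes}, a box of
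weight $v\geq1$ contains $\{1+o(1)\}vk/4$ training units. This number
is below $k$ if $v\leq3$, above $k$ if $v\geq5$, and below $2k$ if
$v\leq7$. A node of weight at most $7$ is therefore a leaf.

\emph{Step 1: the splitting criterion.} Call $\chi(A)^2/v(A)$ the
\emph{score} of $A$. By \eqref{eq:boxes} and \eqref{eq:gamma},
uniformly over boxes with $n_{1A}\geq k$,
\begin{equation}
\label{eq:score}
\Bigl\{\frac{\phi(A)}{\gamma^2u}\Bigr\}^{1/2}
=\{1+o(1)\}\frac{|\chi(A)|}{v(A)^{1/2}}+o(1).
\end{equation}
All scores met below are at most $1$. Hence, if the sum of the two
children's scores is larger for one admissible split than for every
other by a fixed positive amount, CART takes that split. Splits with
the same children are identified.

We follow the node that contains the tail, called the \emph{main
node}. Steps 2--4 show inductively that it has three properties: its
groups from the head and chain have alternating charges; its part of
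the chain is a final segment; and it contains the whole chain as long
as it contains a core.

In a split of such a node, the right child either lies in the tail
and has charge $0$, or contains the whole tail. In the second case
its weight has order $H$ and its charge is $O(H^{1/4})$, so its score
is $o(1)$. Only the left child matters.

Consider a split on $x$. A left child containing a core contains the
whole chain, and its score is $o(1)$ for the same reason. Any other
left child is an initial run of the alternating groups, followed by
tail groups only if the run includes all of them. Its charge is $0$
if the run has even length and $\pm1$ if it has odd length. Suppose
that the shortest admissible odd run has weight $v\leq8$. Its score
is $1/v$, while every other admissible left child has score at most
$1/(v+1)$. We obtain the following rule:
\begin{quote}
among splits on $x$, the best one removes the shortest initial run
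that has an odd number of groups and at least $k$ training units.
\end{quote}
The run has weight at most $8$ in every application below.

\emph{Step 2: the head of $U^{(1)}$.} We say that a block or stage is
entered in \emph{state $0$} if the main node begins with its group
$1$, and in \emph{state $1$} if its group $1$ has just been removed
together with earlier groups. In $U^{(0)}$ the chain is entered in
state $0$.

In $U^{(1)}$, if $\tau(G_0)=+1$, the rule removes $G_0$ and then the
run of weights $(2,2,1)$. The chain is entered in state $1$. If
$\tau(G_0)=-1$, the rule removes the whole head, and the chain is
entered in state $0$. The head is then a leaf, because each of its
splits isolates either $G_0$ or a group of weight $2$. Thus the chain
is entered in state $0$ exactly when $\sigma=1$.

\emph{Step 3: the head of $U^{(2)}$.} Suppose that stage $j$ has been
entered, and that all earlier stages and their cores have been
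removed. Let $1'$ be the group that follows stage $j$. We claim that
the next sets removed are as follows.
\begin{center}
\begin{tabular}{cclc}
\toprule
State on entry & $\tau(G_j)$ & Sets removed, in order & Next state\\
\midrule
$0$ & $+1$ & $\{1,2,3\},\ \{4\},\ G_j,\ \{5,6,7\},\ \{8\}$ & $0$\\
$0$ & $-1$ & $\{1,2,3\},\ \{4\},\ G_j\cup\{7,8\},\ \{5,6,1'\}$ & $1$\\
$1$ & $+1$ & $\{2\},\ \{3,4,5\},\ G_j,\ \{6\},\ \{7,8,1'\}$ & $1$\\
$1$ & $-1$ & $\{2\},\ \{3,4,5\},\ G_j\cup\{7,8\},\ \{6\}$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
At each of these steps the best split on $x$ has score $1/5$ or
$1/7$. We must compare it with the splits on $z$. For $l\leq J$, the
sets $\{z=2l-1\}$ and $\{z=2l\}$ have charge $0$ and weights $14$ and
$6$, and they remain intact for $l>j$. Consequently all left children
of splits on $z$ have the same charge. There are four situations.
\begin{enumerate}
\item Groups $2$ and $4$ are both present. The charge is $0$, and the
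split on $x$ is taken.
\item Group $2$ is gone and group $4$ is present. The charge is $1$
and the weight is at least $9$. The split on $x$ is again taken.
\item Both are gone and $G_j$ is present. The charge is $2$. The left
children are $G_j$, with score $1$; then $G_j\cup\{7,8\}$, with score
$2/5$; and then sets of weight at least $24$, with score at most
$1/6$. CART removes $G_j$ if this is admissible, that is, if
$\tau(G_j)=+1$. Otherwise it removes $G_j\cup\{7,8\}$.
\item The core $G_j$ is gone. The charge is $0$, except when group
$7$ is gone and group $8$ is present. In that case the left children
are $\{8\}$, which is also the best left child for $x$, and sets of
charge $-1$ and weight at least $19$. So the rule of Step~1 applies.
\end{enumerate}
This proves the claim. Removing the adjacent groups $7$ and $8$
preserves alternation. All removed sets have weight at most $7$,
except $G_j\cup\{7,8\}$, which has weight $10$. That set is also a
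leaf: each of its splits isolates group $7$ or $G_j$, and
$\tau(G_j)=-1$.

The first stage is entered in state $0$, and the state changes
exactly when $\tau(G_j)=-1$. Hence the chain is again entered in
state $0$ exactly when $\sigma=1$. From then on $z$ is constant on
the main node.

\emph{Step 4: the chain.} In a block entered in state $0$, the rule
removes $\{1,2,3\}$ and then, unless the block is the last,
$\{4,5,1'\}$. Their weights are $6$ and $7$, and the next state is
$1$. In a block entered in state $1$, the rule removes $\{2\}$ and
$\{3,4,5\}$ if the critical group has $\tau=+1$, and $\{2,3,4\}$ and
$\{5\}$ otherwise. The weights are $4$ and $7$, or $6$ and $5$, and
the next state is $0$. The states thus alternate, and the blocks
entered in state $1$ are exactly the active ones.

\emph{Step 5: the tail.} What remains is the tail, possibly preceded
by $\{4,5\}$ from the last block. Regard this pair and each tail
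group as pieces, all with weights in $[5,7]$. Every split between
pieces is admissible, and the split between groups $4$ and $5$ is
not. As the tree is fully grown, the pieces are its remaining leaves.

This proves (b) and (c). Part (a) follows by taking $\mathcal L$ to
be the family of all sets listed in Steps 2--5. \qed

\subsection{Proof of Proposition~\ref{prop:expansion}}

\emph{Step 1: reduction to the chain.} In \eqref{eq:cells}, replace
$\bar y_{1A}$ by $\mu_A$. On $\cE$ the error is at most
\[
\frac1k\sum_{A\in\mathcal L}|D_A|\,
\Bigl|\sum_{i\in A\cap s_1}(y_i-\mu_A)\Bigr| .
\]
By (P1), the two factors have $L^4$ norms at most $C(N/n)\sqrt k$ and
$C\sqrt k$. The display therefore has $L^2$ norm at most
$CHN/n\leq CN/k$.

Tail leaves have $\mu_A=0$. Since $|\mu_A|\leq\gamma$, the leaves
that meet the head or cores contribute at most $\gamma\sum|D_A|$,
where the sum runs over $O(H^{1/4})$ fixed sets. This has $L^2$ norm
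at most $C\gamma H^{1/4}(N/n)\sqrt k\leq C\gamma N/\sqrt n$.

For $\epsilon=\pm1$, let $\mathcal P_\epsilon$ be the nonrandom
family of leaves inside the chain that Lemma~\ref{lem:tree} gives
when $\sigma=\epsilon$ and no critical group of the chain is
isolated. Isolating the critical group of block $j$ changes the leaf
mean at unit $i$ by an amount $\delta_{ji}$. This is $\gamma(-1)^j$
times
\[
\frac14-\frac16=\frac1{12}\ \text{ on group }2,\qquad
-\frac17-\frac16\ \text{ on groups }3,4,\qquad
-\frac17+\frac15\ \text{ on group }5,
\]
and it is zero elsewhere. Both partitions preserve the total of $y$,
so $\sum_{i\in U}\delta_{ji}=0$. Let $X_j$ be the training count of
the critical group of block $j$. On $\cE$, the leaves inside the
chain contribute exactly $F_\sigma$, where
\begin{equation}
\label{eq:F}
F_\epsilon=\sum_{A\in\mathcal P_\epsilon}D_A\mu_A
+\sum_{j:\,(-1)^j=\epsilon}\ind(X_j\geq k)
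\sum_{i\in U}a_i\delta_{ji}.
\end{equation}
We now study $F_{1}$ and $F_{-1}$ without conditioning on $\cE$ or on
$\sigma$.

\emph{Step 2: the mean of $F_\epsilon$.} The first sum in
\eqref{eq:F} has mean zero. Fix $j$ with $(-1)^j=\epsilon$. Because
the $\delta_{ji}$ sum to zero,
\[
E\Bigl(\sum_{i\in U}a_i\delta_{ji}\Bigm|s_1\Bigr)
=-\frac Nn\Bigl(1-\frac{n-n_1}{N-n_1}\Bigr)\sum_{i\in s_1}\delta_{ji}
=-\frac Nn\,\frac{N-n}{N-n_1}\sum_{i\in s_1}\delta_{ji}.
\]
Given $X_j$, the other $n_1-X_j$ training units are an SRSWOR sample
from the $N-4M$ units outside the critical group. Hence
\[
E\Bigl(\sum_{i\in s_1}\delta_{ji}\Bigm|X_j\Bigr)
=\frac{\gamma\epsilon}{12}
\Bigl\{X_j-(n_1-X_j)\frac{4M}{N-4M}\Bigr\}
=\frac{\gamma\epsilon}{12}\,\frac{N}{N-4M}\,(X_j-4u).
\]
The $X_j$ have a common law, so $E(F_\epsilon)=-\epsilon b_n$ with
\[
b_n=L\,\frac Nn\,\frac{N-n}{N-n_1}\,\frac{\gamma}{12}\,
\frac{N}{N-4M}\,E\{(X_1-4u)\ind(X_1\geq k)\}.
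\]
By (P4), the law of $X_1$ is within $O(1/H)$ of the binomial law with
parameters $4M$ and $n_1/N$. Thus $(X_1-4u)/\sqrt k$ converges in
distribution to a centred normal variable with variance
$1-f_1\kappa$. It is bounded in $L^4$ by (P1), and $4u=k+O(1)$. The
last expectation is therefore asymptotic to
$\{k(1-f_1\kappa)/(2\pi)\}^{1/2}$. Since $L\sim f_1n/(18k)$, we get
$b_n\sim b\gamma N/\sqrt k$.

\emph{Step 3: the variance of $F_\epsilon$.} The statistic
$F_\epsilon$ depends only on the labels in the chain, which has fewer
than $N/2$ units. By (P3),
\[
V(F_\epsilon)\leq E(F_\epsilon-E^*F_\epsilon)^2\leq CV^*(F_\epsilon).
\]
Under independent labels, the $a_i$ are independent and centred, with
variance at most $N/n$. The first sum in \eqref{eq:F} then has
variance at most $\gamma^2N^2/n$. The $L$ terms of the second sum are
independent, and each has second moment at most $11M\gamma^2N/n$.
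Hence $V(F_\epsilon)\leq C\gamma^2N^2/n$.

Finally, $|F_\sigma+\sigma b_n|\leq|F_1+b_n|+|F_{-1}-b_n|$. Combining
the three steps with the last remark of (P2) gives the bound on
$E(R^2)$. This bound is $o(b_n^2)$ because $k/n\to0$ and
$\gamma^2k\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:sign}}

Let $\psi(m)=2\Pr\{\mathrm{Bin}(m,n_1/n)\geq k\}-1$. For any $r$
critical groups, (P4) applied to the draw of $s_1$ from $s$ gives
\begin{equation}
\label{eq:product}
\Bigl|E_q\Bigl\{\prod_G\tau(G)\Bigm|s\Bigr\}-\prod_G\psi(n_G)\Bigr|
\leq\frac4n\sum_Gn_G .
\end{equation}
By (P1), the right-hand side has $L^2$ norm at most $Cr/H$.

Consider one critical group $G$ under independent sampling. Include
each of its $4M$ units with probability $n/N$. Then thin the included
units twice, independently, keeping each with probability $n_1/n$.
Let $X$ and $X'$ be the two resulting counts, and let $\tau$ and
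$\tau'$ be the corresponding signs. Then $E^*\psi(n_G)=E(\tau)$ and
$E^*\psi(n_G)^2=E(\tau\tau')$.

The pair $(X,X')$ is a sum of independent, identically distributed,
bounded vectors. Each coordinate has mean $k+O(1)$ and variance
asymptotic to $k(1-f_1\kappa)$. Their correlation is
\[
\frac{(n/N)(n_1/n)^2-(n_1/N)^2}{(n_1/N)(1-n_1/N)}
=\frac{n_1}{n}\,\frac{1-n/N}{1-n_1/N}\longrightarrow\rho .
\]
The bivariate central limit theorem and Sheppard's formula for normal
orthant probabilities give
\begin{equation}
\label{eq:sheppard}
E^*\psi(n_G)\to0,\qquad
E^*\psi(n_G)^2\to\frac2\pi\arcsin\rho<1 .
\end{equation}

For $U^{(1)}$, (P4) applied to the draw of $s$ allows us to replace
$E^*$ by $E$ in \eqref{eq:sheppard}, with error $O(1/H)$. The claim
follows from \eqref{eq:product} with $r=1$. For $U^{(2)}$, use
\eqref{eq:product} with $r=J$ and then (P3):
\[
E(\bar\sigma^2)\leq C\{E^*\psi(n_{G_1})^2\}^J+CJ^2/H^2=o(1/H),
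\]
since $J=\lceil H^{1/4}\rceil$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

The first inequality is \eqref{eq:proj}. By \eqref{eq:cells},
$|\YTS-\YHT|\leq2\sum_A|D_A|$, where the sum runs over the leaves.
Also $V(\YHT)\leq CN^2/n$. It remains to bound this sum on $\cE$. For
any $d$, \eqref{eq:boxes} and the Cauchy--Schwarz inequality give
\[
\sum_A|D_A|\leq C\frac Nn\sqrt{Hn_1\log N}
\leq CN\sqrt{\frac{\log N}{k}} .
\]

For $d=1$, number the units in increasing order of $x$, breaking ties
in a fixed way. Cut them into at most $H+1$ consecutive \emph{strips}
of $g=\lceil N/H\rceil$ units, the last possibly shorter. Let $W_l$
be the largest value of $|\sum a_i|$ over runs of consecutive units
in strip $l$.

Fix a strip, and let $Z_t$ be the sum of $a_i$ over its first $t$
units. Given the first $t$ indicators, the next $a_i$ has mean
$-Z_t/(N-t)$. Hence $Z_t/(N-t)$ is a martingale. Since $g\leq N/2$,
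Doob's $L^2$ inequality and (P1) yield
\begin{equation}
\label{eq:strip}
\|W_l\|_2\leq2\,\bigl\|\max_t|Z_t|\bigr\|_2\leq C\frac Nn\sqrt k .
\end{equation}
On $\cE$, every leaf is a run of more than $g/2$ units, so each strip
meets at most three leaves. Therefore
\begin{equation}
\label{eq:sumD}
\Bigl\|\ind_{\cE}\sum_A|D_A|\Bigr\|_2\leq3\sum_l\|W_l\|_2
\leq\frac{CN}{\sqrt k},
\end{equation}
which completes the proof. \qed

\subsection{Proof of Theorems~\ref{thm:one} and~\ref{thm:two}}

Taking $E_q(\cdot\mid s)$ in \eqref{eq:expansion} gives
\begin{equation}
\label{eq:rb}
\YRB=\YHT-\bar\sigma b_n+E_q(R\mid s).
\end{equation}
We have $\|R-E_q(R\mid s)\|_2\leq\|R\|_2=o(b_n)$ and
$E(\sigma-\bar\sigma)^2=1-E(\bar\sigma^2)$. Subtracting \eqref{eq:rb}
from \eqref{eq:expansion}, we obtain
\[
E_p(V_2)=b_n^2\{1-E(\bar\sigma^2)+o(1)\}.
\]
Lemma~\ref{lem:sign} now gives both formulas for $E_p(V_2)$.

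If $\gamma=1$, then $\|\YHT-Y\|_2=o(b_n)$, and so
$(\YTS-Y)/b_n+\sigma\to0$ in $L^2$. In both populations
$E(\sigma)\to0$. This gives the two-point limit and
$V(\YTS)\sim b_n^2$, and hence the limiting shares.

In $U^{(2)}$, Lemma~\ref{lem:sign} gives
$b_n^2E(\bar\sigma^2)=o(\gamma^2N^2/n)$. Together with \eqref{eq:rb},
this proves the second part of \eqref{eq:two}. If $\gamma=1$ and
$k\geq\sqrt n$, it follows that $V_1\leq E(\YRB-Y)^2\leq CN^2/n$,
which completes (a).

For (b), on $\cE$ we have
$\max_i|\hat m_1(\mathbf{x}_i)|\leq\gamma+C\{(\log N)/k\}^{1/2}$, and
this maximum never exceeds $2$. This proves the first conclusion. The
second follows from \eqref{eq:two}. The population variance of $y$
tends to $1$, so $V_1\sim V(\YHT)\sim(1-\kappa)N^2/n$. The third
conclusion follows because $n/k\sim H/f_1$. \qed

\subsection{Proof of Theorem~\ref{thm:tv} and
Corollary~\ref{cor:threshold}}

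\emph{(a)} The first inequality is \eqref{eq:proj}. Let $\bar m_A$ be
the population mean of $m$ over $A$. By \eqref{eq:cells},
\begin{equation}
\label{eq:three}
\YTS-\Ydif=\sum_A\sum_{i\in A}a_i\{\bar m_A-m(x_i)\}
+\sum_AD_A\bar e_A+\sum_AD_A(\bar y_{1A}-\mu_A).
\end{equation}
We bound the three terms on $\cE$. By \eqref{eq:boxes}, the last is
at most $CH(N/n)\log N\leq CN(\log N)/k$ in absolute value. By (iii)
and \eqref{eq:sumD}, the second has $L^2$ norm at most
$CN(\log N)/k$.

For the first term, use the ordering and strips of
Appendix~\ref{app:upper}. In a leaf $A$, let $x^*$ be the smallest
value at which the cumulative training count reaches $k$. Fewer than
$k$ training units of $A$ have $x<x^*$. Fewer than $k$ have $x>x^*$,
because otherwise $A$ would have an admissible split. By (P2) and
(ii), $N_A\leq5g$. Hence $A$ meets at most six consecutive strips.

Put $\omega_i=|m(x_{i+1})-m(x_i)|$, and let $T_A$ be the sum of the
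$\omega_i$ with $i,i+1\in A$. On $A$, the sequence $\bar m_A-m(x_i)$
has total variation $T_A$ and is bounded by $T_A$ in absolute value.
Summation by parts gives
\[
\Bigl|\sum_{i\in A}a_i\{\bar m_A-m(x_i)\}\Bigr|
\leq2T_A\sum_{l:\ \text{strip $l$ meets }A}W_l .
\]
Let $l(i)$ be the strip containing unit $i$. The first term of
\eqref{eq:three} is then bounded in absolute value by
\[
2\sum_{i<N}\omega_i\sum_{|l-l(i)|\leq5}W_l ,
\]
which does not depend on the tree. By \eqref{eq:strip}, its $L^2$
norm is at most $CT(N/n)\sqrt k\leq CNT/\sqrt{nH}$.

\emph{(b)} The lower limit on $T$ gives
$(\log N)^2/k^2\leq T^2/(n_1H)$, so (a) supplies the upper bound. For
the lower bound, take $U^{(1)}$ with $\gamma=T/(2H)$. Then
$\gamma\leq1$ and $\gamma^2k\geq(\log N)^2/4$, so \eqref{eq:gamma}
holds.

Let $m$ be the group mean. It is bounded by $\gamma$ in absolute
value and is nonzero on $10L+3\leq H$ groups, so its total variation
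is at most $2\gamma H=T$. Each group has at most $7M\leq2N/H$ units,
and $\bar e_A=0$ on every interval. The population therefore belongs
to $\mathcal U(T)$. Theorem~\ref{thm:one} gives
$E_p(V_2)\asymp\gamma^2N^2/k\asymp N^2T^2/(nH)$.

\emph{The corollary.} If $T=o(\sqrt H)$, the bound in (a) is
$o(N^2/n)$. It also applies to $E(\YRB-\Ydif)^2$, by Jensen's
inequality. Otherwise, $T\geq T':=c_0\sqrt H$ along a subsequence,
for some $c_0\in(0,1]$. Since $k/(\sqrt n\log N)\to\infty$, the value
$T'$ eventually lies in the range of (b). As
$\mathcal U(T')\subset\mathcal U(T)$, the supremum is at least a
positive multiple of $N^2/n$ along that subsequence. \qed

\subsection{Proof of Proposition~\ref{prop:coverage}}

Here $\sigma=1$, so Proposition~\ref{prop:expansion} gives
$(\YTS-Y)/b_n\to-1$ in probability. Given $s$, the redraws are
independent and identically distributed. Using \eqref{eq:proj} with
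$W=\YHT-b_n$, we get
\[
E(\hat V_2^{\mathrm{rep}})=E_p(V_2)\leq E(R^2)=o(b_n^2).
\]
The residuals are bounded, and the leave-one-out correction
multiplies them by $n_{1A}/(n_{1A}-1)\leq2$. Thus
$\hat V_1\leq CN^2/n=o(b_n^2)$. By Markov's inequality, the
half-width of the interval is $o_p(b_n)$, and its coverage tends to
zero. \qed

\end{document}
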